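# THE INTEGRALITY GAP OF THE SEMIDEFINITE RELAXATIONS OF MAX-BISECTION NEAR VALUE ONE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that level $k$ of the Lasserre hierarchy for Max-Bisection has value at least $1-\varepsilon$ on a graph of total weight one. We prove that some bisection leaves uncut a weight of at most $(1+o(1))F_k(\varepsilon)$ as $\varepsilon\to0$, uniformly in $k$. Here $F_k(\varepsilon)=\frac1{4k+2}+\frac{4k+2}{\pi^2}\varepsilon$ if $(4k+2)\sqrt\varepsilon\le\pi$, and $F_k(\varepsilon)=\frac2\pi\sqrt\varepsilon$ otherwise. The bound is asymptotically best possible when $k\sqrt\varepsilon\to0$. Assuming the Unique Games Conjecture and P $\ne$ NP, it is so for all $k$. In particular, and unconditionally, as the value tends to one the worst-case ratio tends to $5/6$ for the Frieze–Jerrum relaxation, to $9/10$ for the relaxation with triangle inequalities, and to $1-1/(4k+2)$ at level $k$.

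Key words: Max-Bisection problem, Semidefinite programming, Lasserre hierarchy, Integrality gap.

## 1. Introduction

Let $G=(V,E)$ be a graph with an even number $n$ of vertices and nonnegative edge weights $w_{ij}$ of total weight one. A bisection is a partition of $V$ into two sets of size $n/2$. The Max-Bisection problem (MB) asks for a bisection that cuts the largest weight.

MB is NP-hard, and its best approximation algorithms use semidefinite programming (SDP). Building on Goemans and Williamson [10], Frieze and Jerrum [8] obtained the ratio 0.651. This was raised to 0.699, 0.7016 and about 0.703 in [23], [14] and [7]. With high levels of the Lasserre hierarchy, Raghavendra and Tan [21] obtained 0.85, and Austrin, Benabbas and Georgiou [2] obtained 0.8776. Limits of this rounding method and of the hierarchy are shown in [4] and [17].

Xu and Han [22] studied the ratio as a function of the value $A$ of the relaxation with triangle inequalities. They obtained 0.7456 at $A=1$, and guessed that the optimum $B$ is close to $A$ when $A$ is close to one. Guruswami, Makarychev, Raghavendra, Steurer and Zhou [13] showed that the natural relaxation can have $A=1$ and $B<0.95$. On the other hand, by [21], a value of $1-\varepsilon$ at level $\mathrm{poly}(1/\varepsilon)$ implies $B\ge1-O(\sqrt\varepsilon)$. To our knowledge, what a value close to one implies had not been determined at any fixed level.

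We answer this question at all levels simultaneously. Let $G_k(\varepsilon)$ be the supremum of $1-B$ over graphs whose level-$k$ value is at least $1-\varepsilon$, and put

$$F_k(\varepsilon)=\max_{0\le p\le1}\Big\{\frac{1-p}{4k+2}+\frac2\pi\sqrt{p\varepsilon}\Big\}=\begin{cases}\dfrac1{4k+2}+\dfrac{4k+2}{\pi^2}\,\varepsilon&\text{if }(4k+2)\sqrt\varepsilon\le\pi,\\[2mm]\dfrac2\pi\sqrt\varepsilon&\text{otherwise.}\end{cases}\tag{1.1}$$

Our main result, Theorem 5.2, states that for all $k\ge1$ and $0<\varepsilon<1/2$,

$$\frac1{4k+2}\le G_k(\varepsilon)\le\big(1+O(\varepsilon^{1/500})\big)F_k(\varepsilon).$$

It also states that $G_k(\varepsilon)\ge F_k(\varepsilon)$ if the Unique Games Conjecture holds and P $\ne$ NP. (A proof of the conjecture has been announced in [20].)

Thus, to first order, the gap has only two sources: a parity obstruction among $2k+1$ rigid pieces, and the hyperplane rounding loss of Max-Cut. The two must share the weight of the graph. From level about $\pi/(4\sqrt\varepsilon)$ onward, the bound is asymptotically the Goemans–Williamson bound for unconstrained cuts. These results concern the values of the relaxations, and we make no claim about running time.

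The number $2k+1$ comes from the theorems of Grigoriev [11], Laurent [18], and Fawzi, Saunderson and Parrilo [6]. Cutting the graph into pieces and then orienting them is an idea of [13]. Conditioning and biased Gaussian rounding come from [3, 21]. The main difficulty is to make every error $o(1/k)$ while spending only $o(k)$ levels on conditioning.

## 2. SDP Relaxations of MB

For $x\in[-1,1]^n$ define the *cost* and the *mean*

$$c(x)=\sum_{ij\in E}w_{ij}\frac{1+x_ix_j}2,\qquad \bar x=\frac1n\sum_ix_i .$$

MB is the problem of minimizing $c(x)$ over $x\in\{\pm1\}^n$ with $\bar x=0$.

We regard polynomials as functions on $\{\pm1\}^n$. A *solution of level $k$* is a linear functional $\tilde E$ on polynomials of degree at most $2k$ such that

$$\tilde E1=1,\qquad \tilde Ef^2\ge0\quad(\deg f\le k),\qquad \tilde E\bar x^2=0.\tag{2.1}$$

Its value is $1-\tilde Ec$. It gives unit vectors $v_i$ with $v_i\cdot v_j=\tilde Ex_ix_j$ and $\sum_i v_i=0$. Level one is the Frieze–Jerrum relaxation. The *triangle relaxation* of [14, 22] adds to level one the constraints

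$$1+a\,v_i\cdot v_j+b\,v_i\cdot v_l+ab\,v_j\cdot v_l\ge0\qquad(a,b=\pm1).\tag{2.2}$$

Level two implies (2.2), since the corresponding polynomial $f$ satisfies $f=f^2/4$.

We use the following notation.

$A_k$ — the optimal value at level $k$.

$B$ — the weight of a maximum bisection.

$\omega_i$ — half the weighted degree of $i$, so that $\sum_i\omega_i=1$.

$\varepsilon_e=(1+v_i\cdot v_j)/2$ — the SDP cost of the edge $e=ij$.

$d(i,j)=(1-|v_i\cdot v_j|)/2$ — a distance, which is at most $\varepsilon_e$ on each edge.

The function $\sqrt d=\frac12\min_\pm\|v_i\pm v_j\|$ is a semimetric. Under (2.2), so is $d$. All implied constants are absolute.

The proofs follow this plan.

**SDP-Rounding**

Step 1. **Clustering:** Cut out heavy balls of small radius, leaving a remainder $U$.

Step 2. **Rounding the remainder:** Find cheap assignments of $U$ whose sums nearly fill an interval.

Step 3. **Orienting:** Give signs to the roughly $2k$ heaviest clusters. Balance them with the other vertices, splitting at most one lighter cluster.

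Step 4. **Balancing:** Apply the next lemma, which is pipage rounding [1].

**Lemma 2.1.** *For every $x\in[-1,1]^n$ we have $1-B\le c(x)+2|\bar x|$.*

*Proof.* Replace $x_i$ by $(x_i-\bar x)/(1+|\bar x|)$. The mean becomes zero, and each coordinate moves by at most $2|\bar x|$, so the cost grows by at most $2|\bar x|$. The cost is concave along each direction $e_i-e_j$. While two coordinates are fractional, we can therefore make one of them $\pm1$ without raising the cost or changing the mean. Since $n$ is even, a single fractional coordinate cannot remain. ∎

## 3. Analysis of the Rounding at Low Levels

In the first two lemmas, $\nu$ is a measure on $V$ of total mass at most one. The first is standard region growing [9].

**Lemma 3.1.** *Let $D$ be a semimetric on $S\subseteq V$, let $\rho>0$ and $0<\tau<1$, and put $K=\sum_{e\subseteq S}w_eD(e)$. Then $S$ can be partitioned into clusters and a remainder $U$ with the following properties. Each cluster has mass at least $\tau$ and lies within distance $2\rho$ of one of its vertices, called its center. For $i\in U$ we have $\nu\{j\in U:D(i,j)\le\rho\}<\tau$. The edges between different parts weigh at most $2K\rho^{-1}\ln(1+1/\tau)$.*

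*Proof.* While some remaining vertex $z$ has remaining mass at least $\tau$ within distance $\rho$, remove a ball about $z$ of radius $t\in[\rho,2\rho]$. If $K=0$, any radius will do. Otherwise let $f(t)$ be $\tau K$ plus the integral over $[0,t]$ of the boundary weight of the ball in the remaining graph. Since $\tau K\le f\le(1+\tau)K$, some $t$ has boundary weight at most $f(t)\rho^{-1}\ln(1+1/\tau)$. Moreover, $f(t)-\tau K$ is at most the contribution to $K$ of the edges removed with the ball. Sum over the at most $1/\tau$ balls. ∎

**Lemma 3.2.** *Let $S\subseteq V$ and $0<\beta<1$. Suppose that $\rho_i\in(0,1]$ and $\nu\{j\in S:d(i,j)<\rho_i\}\le\beta$ for all $i\in S$. Then there is a random partition of $S$ into parts of mass at most $2\beta$ that separates $i$ from $j$ with probability $O\big(\sqrt{d(i,j)/\rho_i}\,\log(2/\beta)\big)$.*

*Proof.* For independent standard Gaussian vectors $g,g'$, cut according to the sign of $(g\cdot v_i)(g'\cdot v_i)$. This separates $i,j$ with probability $2a(1-a)$, where $a=\pi^{-1}\arccos|v_i\cdot v_j|$. That probability lies between $\frac12\sqrt{d(i,j)}$ and $2\sqrt{d(i,j)}$.

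Apply independent cuts repeatedly to all parts of mass above $2\beta$. By Markov's inequality, the part of $i$ is still too heavy after $r$ rounds with probability at most $\beta^{-1}e^{-r\sqrt{\rho_i}/2}$. It therefore undergoes $O(\log(2/\beta)/\sqrt{\rho_i})$ cuts in expectation. ∎

We use the following theorem of Fawzi, Saunderson and Parrilo [6].

**(FSP)** *A quadratic form that is nonnegative on $\{\pm1\}^J$ is, on that set, a sum of squares of polynomials of degree at most $\lceil J/2\rceil$.*

**Lemma 3.3.** *Take a solution of level $k$, or a solution of the triangle relaxation and $k=2$. For any real coefficients $m_z$ on at most $2k$ vertices, there are signs $\alpha_z$ with $|\sum\alpha_zm_z|\le\|\sum m_zv_z\|$.*

*Proof.* Let $m$ be the minimum of $|\sum\alpha_zm_z|$. Constants are quadratic forms on the cube, so (FSP) gives $\tilde E(\sum m_zx_z)^2\ge m^2$. In the triangle case, use the classical fact that (2.2) describes the cut polytope on at most four vertices. ∎

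**Theorem 3.4.** *If a solution as in Lemma 3.3 has value at least $1-\varepsilon$, where $0<\varepsilon<1/2$, then*
$$1-B\le\frac1{4k+2}+O\big(\varepsilon^{1/4}\log(1/\varepsilon)\big).$$

*Proof.* We may assume that $r=\varepsilon^{1/4}$ is small. Apply Lemma 3.1 to $V$ with $\nu=\omega$, $D=\sqrt d$ and $\rho=\tau=r$. Apply Lemma 3.2 to the remainder $U$ with $\rho_i=r^2$ and $\beta=r$. Since $\sum w_e\sqrt{\varepsilon_e}\le r^2$, we obtain a partition of $V$ whose crossing edges weigh $O(r\log(1/r))$.

In a cluster with center $z$, put $s_i=\operatorname{sgn}(v_i\cdot v_z)$. Then $\|v_i-s_iv_z\|\le4r$. An edge inside a cluster with $s_i=s_j$ has $\varepsilon_e\ge1/2$, so these edges weigh at most $2\varepsilon$.

For the remainder, let $M=\|\frac1n\sum_Uv_i\|$. Choose a unit vector $\zeta$ such that $y_i=\zeta\cdot v_i$ satisfies $\frac1n\sum_Uy_i=M$. Take $t$ uniform in $[0,1]$ and a Gaussian vector $g$. Put $s_i=\operatorname{sgn}y_i$ if $|y_i|>t$, and $s_i=\operatorname{sgn}(g\cdot v_i)$ otherwise. Then $Es_i=y_i$, and an edge is uncut with probability $O(\sqrt{\varepsilon_e})$. Writing $c_U$ for the cost inside $U$, some outcome satisfies
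$$\frac1n\sum_Us_i-\frac{c_U(s)}r\ge M-O(r).$$
For this outcome $c_U(s)=O(r)$ and $\frac1n\sum_Us_i\ge M-O(r)$.

For each part $C$ put $m_C=\frac1n\sum_Cs_i$. Call the $2k$ clusters of largest internal edge weight *top* clusters, or all clusters if there are fewer. From $\sum v_i=0$ we get
$$\Big\|\sum_{C\text{ top}}m_Cv_{z(C)}\Big\|\le\sum_{C\text{ not top}}|m_C|+O(r),$$
where the right side includes the parts of $U$.

Choose the top signs $\alpha_C$ by Lemma 3.3. Move the other multipliers $\alpha_C$ continuously from $\operatorname{sgn}m_C$ to its negative, one after another. At some moment $|\sum\alpha_Cm_C|=O(r)$, and at most one multiplier is fractional. Its part has internal weight at most $\max\{1/(2k+1),2r\}$, and the fractional multiplier adds at most half of this weight to the cost. Apply Lemma 2.1 to $x_i=\alpha_Cs_i$. ∎

## 4. Analysis of the Rounding at High Levels

Throughout this section $k$ is sufficiently large and $0<\varepsilon\le k^{-2}$. We call a quantity *negligible* if it is $O(k^{-1.01})$. The notation $\tilde O$ hides powers of $\log k$.

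Call a function on the cube *local* if it is a sum of nonnegative functions of at most three variables each. A local function is a sum of squares of polynomials of degree at most three. We need three standard facts.

**(S1)** If $h$ and $H-h$ are local, and a polynomial $f$ is nonnegative on $[0,H]$, then $f(h)$ is a sum of squares of degree $O(\deg f)$. This follows from the Markov–Lukács theorem, which writes $f(t)$ as a sum of squares weighted by $1$, $t$, $H-t$ and $t(H-t)$, with no increase in degree.

**(S2)** Suppose that $\sum_of_o=1$, where each $f_o$ is a sum of squares of polynomials of degree at most $r<k$. Then a solution $\tilde E$ of level $k$ is the average, with probabilities $\tilde Ef_o$, of the solutions $f\mapsto\tilde E[f_of]/\tilde Ef_o$ of level $k-r$. We call this a *measurement* with outcomes $o$. Conditioning on one variable is an example.

**(S3)** Suppose that an affine function plus a nonnegative combination of terms $|y_i\pm y_j|$ is nonnegative on a box. Then it is a sum of nonnegative functions of at most two variables. Indeed, by the minimax theorem it stays nonnegative when each $|y_i\pm y_j|$ is replaced by a suitable $t_{ij}(y_i\pm y_j)$ with $|t_{ij}|\le1$. A nonnegative affine function on a box is a sum of nonnegative functions of one variable.

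**Lemma 4.1.** *Suppose that each of finitely many blocks has a distribution on finitely many options, and each option has a real size and a real price. We can change the distributions within their supports so that the expected total size is unchanged, the expected total price does not increase, and at most one block is random.*

*Proof.* Take a basic optimal solution of the linear program, which has one equation per block and one more. ∎

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Given unit vectors $u_i$ and numbers $y_i\in[-1,1]$ for $i\in S$, define $a_i$ by $2\Phi(a_i)-1=y_i$. The Gaussian rounding of [21] sets $X_i=1$ if $g\cdot u_i\le a_i$, and $X_i=-1$ otherwise. Thus $EX_i=y_i$. Let $\Psi(y)$ be its expected cost inside $S$. For $e=ij$, let $\theta_e$ be the angle between $u_i$ and $-u_j$.

Part (b) below makes $y$ almost integral without changing its sum. The vanishing trace in its proof is related to the diffusion form of hyperplane rounding [5].

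**Lemma 4.2.** (a) *The edge $e=ij$ is uncut with probability at most $\frac12|y_i+y_j|+\frac{\theta_e}\pi\sqrt{1-y_i^2}$.*

(b) *Suppose that all $\theta_e\le\pi/2$, that $\sum w_e\theta_e^2\le K$, and that $\sum\omega_i(\zeta\cdot u_i)^2\le\kappa$ for all unit vectors $\zeta$, where $K>0$ and $0<\kappa\le1$. Then for every $y$ there is $y'\in[-1,1]^S$ with*
$$\sum y_i'=\sum y_i,\qquad\Psi(y')\le\Psi(y)+\sqrt K\kappa^{1/4},\qquad\sum\omega_i(1-|y'_i|)=O(\kappa^{1/4}).$$

*Proof.* (a) Replacing $a_j$ by $-a_i$ changes $X_j$ with probability $\frac12|y_i+y_j|$. After this change, the edge is uncut when two standard Gaussians of correlation $\cos\theta_e$ lie on opposite sides of $a_i$. This has probability
$$\frac1\pi\int_0^{\theta_e}e^{-a_i^2/(1+\cos t)}\,dt\le\frac{\theta_e}\pi e^{-a_i^2/2}.$$
Comparing the Gaussian measures of a square and its circumscribed disc gives $y_i^2\le1-e^{-a_i^2}$.

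(b) We may assume that all $\theta_e>0$, by applying a small outward rotation $u_i\mapsto\sqrt{1-t}\,u_i\oplus\sqrt t\,e_i$ and passing to a limit as $t\to0$. Put $\eta=\sqrt K\kappa^{1/4}$. Let $y'$ minimize $\Psi+\eta I$, where $I=\sum\omega_i\varphi(a_i)$, among points with the given sum. The bound on $\Psi(y')$ follows because $0\le I\le1$.

For a vector $\zeta$ put $h_i=\zeta\cdot u_i$, and move $y'_i$ to $y_i'+2t\varphi(a_i)h_i$. Coordinates equal to $\pm1$ stay fixed, and the costs of edges at these coordinates are affine in $t$. For the other edges let $\rho_e=u_i\cdot u_j$, and let $\varphi_e$ be the bivariate normal density with correlation $\rho_e$ at $(a_i,a_j)$. Differentiating twice at $t=0$ gives the quadratic form
$$\mathcal H(\zeta)=2\sum_ew_e\varphi_e\big[2h_ih_j-\rho_e(h_i^2+h_j^2)\big]-\eta\sum_i\omega_i\varphi(a_i)h_i^2 .$$

Each bracket has trace zero as a form in $\zeta$, so $\operatorname{tr}\mathcal H=-\eta I$. By minimality, $\mathcal H\ge0$ on a hyperplane of directions that preserve the sum. A unit normal $\zeta$ to this hyperplane therefore has $\mathcal H(\zeta)\le-\eta I$.

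Each bracket is at least $-(1+\rho_e)(h_i^2+h_j^2)$, and $2\varphi_e(1+\rho_e)\le\pi^{-1}\tan(\theta_e/2)\le\theta_e$. By Cauchy–Schwarz and $h_i^2\le1$,
$$\eta I\le\sum w_e\theta_e(h_i^2+h_j^2)+\eta\kappa\le2\sqrt{K\kappa}+\eta\kappa .$$
Thus $I\le3\kappa^{1/4}$. Finally, $1-|y'_i|\le e^{-a_i^2/2}\le3\varphi(a_i)$. ∎

The next lemma replaces Lemma 3.3. It allows the use of inequalities that are effective only when $h\le1$. Put $J=2\lfloor k-k^{0.95}\rfloor$ and $H=k^{1.3}$.

**Lemma 4.3.** *Let $\tilde E$ have level at least $k-k^{0.92}$, and let $Z$ be an affine function of at most $J$ variables. Let $h$ and $H-h$ be local, with $\tilde Eh\le1-k^{-0.02}$. Suppose that $M\ge0$ and $\lambda_\pm\in[0,k]$, and that both functions*
$$M+\lambda_\pm(h-1)\mp(\bar x-Z)$$
*are local. Then $|Z|\le M+k^{-2}$ at some point of the cube.*

*Proof.* Let $f(t)=T\big(1+2(1-t)/(H-1)\big)$, where $T$ is the Chebyshev polynomial of degree $\lceil k^{0.7}\rceil$. Then $|f|\le1$ on $[1,H]$, and $f^4$ is convex and decreasing on $[0,1]$. So on $[0,H]$ the function $f^4+1$ lies above the tangent to $f^4$ at $\tilde Eh$. Write $q=f(h)^2$. By (S1),
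$$\tilde Eq^2\ge f(\tilde Eh)^4-1\ge\exp(\Omega(k^{0.04})).$$

Since $f(t)^2(t-1)\le H$ on $[0,H]$, both functions $qM+kH\mp q(\bar x-Z)$ are sums of squares of degree $O(k^{0.7})$. So is their product. Also $\tilde Eq^2\bar x^2=0$, since by (S1) it is at most a constant times $\tilde E\bar x^2$. By Cauchy–Schwarz we may drop $\bar x$, and we get $\tilde Eq^2Z^2\le\tilde E(qM+kH)^2$.

Let $m=\min|Z|$. Homogenizing with one extra variable and using (FSP) shows that $Z^2-m^2$ is a sum of squares of polynomials of degree at most $J/2+1$. The level is high enough to multiply this by $q^2$. Hence
$$m^2\tilde Eq^2\le\tilde E(qM+kH)^2\le\Big(M\sqrt{\tilde Eq^2}+kH\Big)^2,$$
which proves the lemma. ∎

### The decomposition

Fix a solution of level $k$ with $\tilde Ec\le\varepsilon$. Put
$$\delta=k^{-0.9},\quad\tau=k^{-1.1},\quad\beta=k^{-0.6},\quad\lambda=k^{0.2},\quad\nu(i)=\frac15\Big(\frac1n+\sum_{e\ni i}w_e(1+k\sqrt{\varepsilon_e})\Big).$$
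Then $\nu(V)\le1$. We shall discard several edge sets of negligible weight and count them as uncut. Later sums run over the surviving edges.

*Clusters.* Apply Lemma 3.1 to $V$ with $D=d$ and $\rho=\delta$. Discard the crossing edges, which weigh $\tilde O(k^{-1.1})$. Let $U$ be the remainder and $p$ the edge weight inside $U$. For $i$ in a cluster $C$ with center $z=z(C)$, put
$$s_i=\operatorname{sgn}(v_i\cdot v_z),\qquad\xi_i=\frac{1-s_ix_ix_z}2\in\{0,1\}.$$
Then $x_i=s_ix_z(1-2\xi_i)$ and $\tilde E\xi_i\le2\delta$. Discard the edges inside clusters with $s_i=s_j$, which weigh at most $2\varepsilon$. Each other edge inside a cluster has cost $w_{ij}(\xi_i-\xi_j)^2$. Within a cluster, $d(i,j)=\tilde E(\xi_i-\xi_j)^2$.

*Cores and grains.* Apply Lemma 3.1 inside each cluster with $D=d$ and $\rho=k^{-1.2}$, and call the resulting balls *cores*. There are at most $1/\tau$ cores in all. For a core $Q$, let $\xi_Q$ be the variable $\xi_i$ of its center. By Lemma 3.2, divide the rest of each cluster into *grains* of mass at most $2\tau$.

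An edge inside a cluster is a *link* if it joins two different pieces (cores or grains). We fix partitions for which the links weigh $\tilde O(k^{-0.4})$. Links are not discarded. Let $\ell_i$ be the link weight at $i$, and for a grain $P$ put
$$c_P(\xi)=\sum_{ij\subseteq P}w_{ij}(\xi_i-\xi_j)^2+\sum_{i\in P}\ell_i\xi_i .$$
Then $\tilde E\sum_Pc_P=\tilde O(k^{-1.3})$. Given a family $\mathcal T$ of cores, let $\xi^0$ be the indicator of their union, and put
$$\Delta_0=\frac2n\sum_{i\text{ in a core}}(\xi_i-\xi_i^0)^2,\qquad\Delta=\Delta_0+\lambda\sum_Pc_P .$$

*The remainder.* For $i\in U$, let $\rho_i$ be the least radius at which the closed $d$-ball about $i$ in $U$ has mass at least $\beta$. Then $\rho_i>\delta$. Greedily choose disjoint such balls in order of increasing radius. Their centers form a set $Y$ with $|Y|\le1/\beta$ and $d(i,Y)\le2\rho_i$ for all $i\in U$. If $\nu(U)<\beta$, take instead $\rho_i=1$ and $Y=\emptyset$.

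Fix a first endpoint $i$ for each edge $e=ij$ inside $U$. Lemma 3.2 gives a random *coarse partition* of $U$ into parts of mass at most $2\beta$. It separates $e$ with probability at most
$$\chi_e=C_0\sqrt{\varepsilon_e/\rho_i}\,\log k ,$$
where $C_0$ is an absolute constant.

There may be more than $k$ cores, so we cannot condition on all the $\xi_Q$. However, few of them equal one. We find these with the polynomial underlying Grover's search [12]. This is an approximate analogue of the decomposition theorem of [15].

**Lemma 4.4.** *There are a family $\mathcal T$ of cores and a solution $\tilde E'$ of level at least $k-k^{0.92}$, in which $x_{z(C)}$ is fixed whenever $|C|\ge\delta n$, such that the following hold. Here $b_i=\tilde E'x_i$ and $\sigma_i^2=1-b_i^2$, and covariances refer to $\tilde E'$.*

(a) $\tilde E'c\le(1+O(k^{-0.01}))\varepsilon$.

(b) $\sum_{e=ij\subseteq U}w_e\chi_e^2\sigma_i^2=\tilde O(k^{-1.99})$.

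(c) $\sum_{i,j}\omega_i\omega_j\operatorname{Cov}(x_i,x_j)^2=O(k^{-0.89})$.

(d) $\tilde E'\Delta=\tilde O(k^{-1.09})$.

(e) $\sum\ell_i\xi_i^0=\tilde O(k^{-1.29})$.

(f) $\frac1n\sum_{i\notin U}\tilde E'\xi_i=O(k^{-0.89})$.

*Proof.* Let $N=\tau\sum_Q\xi_Q$. Both $N$ and $1-N$ are local, and $\tilde EN\le2\delta$. We proceed in four stages.

First, let $D=\lceil k^{0.7}\rceil$. Make the measurement with weights $(1-N)^D$ and $1-(1-N)^D$, and keep the first outcome. By (S1) its probability is at least $1-D\tilde EN=1-O(k^{-0.2})$. So the expectation of any local function grows by a factor of at most $1+O(k^{-0.2})$.

Second, let $a=\lceil k^{0.3}\rceil$ and $r(t)=\sin^2(a\arcsin\sqrt t)/t$. This is a polynomial of degree $a-1$. On $[0,1]$ it satisfies $0\le r\le a^2$ and $tr(t)\le1$, and $r(t)\ge4a^2/\pi^2$ for $t\le a^{-2}$. Consider the measurement that returns the core $Q$ with weight $\tau\xi_Qr(N)$, and returns nothing with weight $1-Nr(N)$. Repeat it $m=\lceil k^{0.6}\rceil$ times, and let $\mathcal T$ be the family of cores returned.

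If $Q\in\mathcal T$, then $\xi_Q$ has expectation one in the resulting solution. The outcomes with $Q\notin\mathcal T$ contribute to the expectation of $\xi_Q$ at most
$$2\tilde E\big[\xi_Q(1-N)^D(1-\tau r(N))^m\big]\le\exp(-\Omega(k^{0.1})).$$
To see the last bound, estimate $(1-t)^D(1-\tau r(t))^m$ separately for $t\le a^{-2}$ and $t\ge a^{-2}$, and use (S1). Since $\tilde E(\xi_i-\xi_Q)^2\le2k^{-1.2}$ for $i\in Q$, the expectation of $\Delta_0$ is $O(k^{-1.2})$ on average.

Third, condition on the variables in $Y$ and on the centers of all clusters with $|C|\ge\delta n$. Once $x_z$ is fixed, the variance of $x_i$ is at most the expectation of $(x_i\pm x_z)^2$. Thus from now on $\sigma_i^2$ has average $O(\rho_i)$ for $i\in U$.

Fourth, condition successively on random vertices drawn from $\omega$, as in [3, 21]. Conditioning on $x_j$ lowers the variance of $x_i$ by at least $\operatorname{Cov}(x_i,x_j)^2$ on average. So after some number of steps, at most $\lceil k^{0.9}\rceil$, the sum in (c) has average at most $k^{-0.9}$.

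These stages use $O(k^{0.9})$ levels. The left side $S_0$ of (a) has average at most $(1+O(k^{-0.2}))\varepsilon$. The left sides $S_1,\dots,S_5$ of (b)–(f) are nonnegative, with averages bounded by numbers $\mu_1,\dots,\mu_5$ of sizes
$$\tilde O(k^{-2}),\quad k^{-0.9},\quad\tilde O(k^{-1.1}),\quad\tilde O(k^{-1.3}),\quad O(k^{-0.9}).$$
Choose an outcome at which $S_0/\varepsilon+k^{-0.01}\sum_{j=1}^5S_j/\mu_j$ is at most its average. ∎

### Rounding the remainder

Write $R(y)=\frac1n\sum_{i\in U}y_i$.

**Lemma 4.5.** *After discarding edges of negligible weight, there is a convex function $L$ on $[-1,1]^U$, of the form in (S3), such that $L$ and $2-L$ are local on the cube and the following hold.*

(a) $L(b)\le\tilde E'L\le\frac2\pi\sqrt{p\varepsilon}+O(k^{-1.01})$.

(b) *For every $y\in[-1,1]^U$ there is $x\in\{\pm1\}^U$ with $R(x)=R(y)+O(\tau)$ whose cost inside $U$ is at most $L(y)+O(k^{-1.01})$.*

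*Proof.* Let $\gamma=k^{-0.02}$, and let $\varepsilon'_e$ be the SDP cost of $e$ under $\tilde E'$. On an edge we have $|b_i+b_j|\le2\varepsilon_e'$, and hence $|\sigma_i^2-\sigma_j^2|\le4\varepsilon'_e$. So some threshold for $\sigma_i^2$ in $[\gamma^2,2\gamma^2]$ is crossed by edges of weight $O(\varepsilon/\gamma^2)$. Discard them. Let $U_0$ be the part of $U$ below the threshold and $U_1$ the rest.

On $U_0$ put $s_i=\operatorname{sgn}b_i$, and discard the edges with $s_i=s_j$. On $U_1$ choose unit vectors with $\sigma_i\sigma_j\,u_i\cdot u_j=\operatorname{Cov}(x_i,x_j)$, and discard the edges with $\theta_e>\pi/2$. Each of these edges has $\varepsilon_e'\ge\gamma^2/2$, so they too weigh $O(\varepsilon/\gamma^2)$. The other edges of $U_1$ satisfy $\sigma_i\sin\theta_e\le\|\sigma_iu_i+\sigma_ju_j\|\le2\sqrt{\varepsilon_e'}$. Since $\theta\le\sin\theta+\sin^2\theta$ on $[0,\pi/2]$,
$$\sigma_i\theta_e\le2\sqrt{\varepsilon'_e}+4\varepsilon'_e/\gamma,\qquad\sum w_e\theta_e^2=O(\varepsilon/\gamma^2).\tag{4.1}$$

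With $e=ij$ in each sum, define
$$L(y)=\sum_{e\subseteq U}w_e\frac{|y_i+y_j|}2+\sum_{e\subseteq U_1}w_e\frac{\theta_e}\pi\cdot\frac{1-b_iy_i}{\sigma_i}+\sum_{e\subseteq U_0}w_e\chi_e(1-s_iy_i).$$
All terms are nonnegative. By (4.1) and $\rho_i>\delta$, their maxima add up to at most $1+o(1)$. Thus $L$ and $2-L$ are local.

(a) The first inequality follows from $|b_i+b_j|\le2\varepsilon'_e$. Under $\tilde E'$, the first sum is $O(\varepsilon)$. The second is at most $\frac2\pi\sqrt{p\varepsilon}$ plus a negligible term, by (4.1), Cauchy–Schwarz and Lemma 4.4(a). On $U_0$ we have $1-|b_i|\le\sigma_i^2\le\sqrt2\gamma\sigma_i$, so the third is $\tilde O(k^{-1.015})$ by Lemma 4.4(b).

(b) Bounding the largest eigenvalue by the Frobenius norm, Lemma 4.4(c) gives
$$\Big\|\sum_{U_1}\omega_iu_iu_i^T\Big\|=O(\gamma^{-2}k^{-0.445})\le k^{-0.4}.$$
Apply Lemma 4.2(b) on $U_1$ with $\kappa=k^{-0.4}$, and round the resulting $y'$ by Gaussian rounding. On $U_0$ keep $y'=y$, take one uniform $t\in[-1,1]$, and put $X_i=s_i$ if $s_iy_i\ge t$ and $X_i=-s_i$ otherwise. An edge of $U_0$ is then uncut with probability $\frac12|y_i+y_j|$.

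We have $EX=y'$ and $R(y')=R(y)$. Also $\sqrt{1-y_i^2}\le(1-b_iy_i)/\sigma_i$ by Cauchy–Schwarz. By Lemma 4.2, the expected cost of $X$ is at most the first two sums of $L(y)$ plus $O(k^{-1.08})$.

Now draw the coarse partition. For each separated edge $ij$, with $s=\operatorname{sgn}y'_i\in\{\pm1\}$, replace the indicator $\mathbf 1[x_i=x_j]$ in the cost by its upper bound $\mathbf 1[x_i\ne s]+\mathbf 1[x_j=s]$. This raises its expectation by at most $1-|y_i'|$. The new cost is a sum of functions of single parts.

For some partition the total increase is at most $\sum w_e\chi_e(1-|y_i'|)$. On $U_0$ this is at most the third sum of $L(y)$. On $U_1$, Cauchy–Schwarz bounds it by
$$\tilde O(\gamma^{-1}k^{-0.995}\kappa^{1/8})=\tilde O(k^{-1.025}).$$

Apply Lemma 4.1 to the parts, with $R$ as size and the new cost as price. At most one part $S$ stays random. As $\nu(S)\le2\beta$, we have $\sum_{e\subseteq S}w_e\sqrt{\varepsilon_e}=O(\beta/k)$. Lemma 3.2, with radius $\delta$, divides $S$ into pieces of mass at most $2\tau$ by cutting edges of weight $\tilde O(\beta/(k\sqrt\delta))=\tilde O(k^{-1.15})$. Count these edges as uncut, and apply Lemma 4.1 to the pieces. Fixing the last random piece arbitrarily changes the cost and $R$ by $O(\tau)$. ∎

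### Rounding the clusters

For a grain $P$ put $t_P(\xi)=-\frac2n\sum_Ps_i\xi_i$. Let $\xi^\pm\in\{0,1\}^P$ maximize $\pm t_P-\lambda c_P$, and put $t_P^\pm=t_P(\xi^\pm)$. Comparison with $\xi=0$ gives
$$t_P^-\le0\le t_P^+,\qquad c_P(\xi^\pm)\le|t_P^\pm|/\lambda.\tag{4.2}$$

Let $t_C$, $t_C^\pm$ and $c_C$ be the corresponding sums over the grains of a cluster $C$. The functions
$$t_C^++\lambda c_C-t_C\qquad\text{and}\qquad t_C-t_C^-+\lambda c_C\tag{4.3}$$
are nonnegative on $\{0,1\}^C$. Writing $|\xi_i-\xi_j|$ for $(\xi_i-\xi_j)^2$ and averaging over level sets shows that they are nonnegative on $[0,1]^C$. By (S3) they are local as functions of $x$, and they remain local after multiplication by $1\pm x_{z(C)}$.

Put $m_C=\frac1n\sum_Cs_i(1-2\xi_i^0)$. On the cube,
$$\bar x=R(x)+\sum_Cx_{z(C)}\big(m_C+t_C(\xi)\big)+e(x),\qquad\text{where }\Delta_0\pm e\text{ are local.}\tag{4.4}$$
Here $e(x)$ collects the terms $-\frac2ns_ix_{z(C)}(\xi_i-\xi_i^0)$ from the cores. Let $w(C)$ be the edge weight inside $C$.

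**Lemma 4.6.** *Given $\alpha_C\in[-1,1]$ and $r_C\in[t_C^-,t_C^+]$, there is $x\in[-1,1]^{V\setminus U}$ with $\frac1n\sum x_i=\sum\alpha_C(m_C+r_C)+O(\tau)$ whose cost inside the clusters is at most*
$$\frac12\sum_C(1-\alpha_C^2)w(C)+\frac1\lambda\sum_C|r_C|+\tilde O(k^{-1.29}).$$

*Proof.* Set $\xi=\xi^0$ on the cores. If $r_C>0$, let each grain of $C$ use $\xi^+$ with probability $r_C/t_C^+$, and zero otherwise. If $r_C<0$, use $\xi^-$ in the same way. If $r_C=0$, use zero. By (4.2), the expectation of $\sum c_P$ is at most $\sum|r_C|/\lambda$.

Apply Lemma 4.1 to the grains, with sizes $\alpha_Ct_P$ and prices $c_P$, and set the last random grain to zero. Put $x_i=\alpha_Cs_i(1-2\xi_i)$. Its cost is at most $\frac12\sum(1-\alpha_C^2)w(C)+\sum c_P+\sum\ell_i\xi_i^0$. Now use Lemma 4.4(e). ∎

**Theorem 4.7.** *If $k$ is sufficiently large, $0<\varepsilon\le k^{-2}$ and $A_k\ge1-\varepsilon$, then*
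$$1-B\le F_k(\varepsilon)+O(k^{-1.01}).$$

*Proof.* Put $L_0=\tilde E'L+k^{-1.01}$, so that $L_0\le1/k$. Call the $J$ clusters of largest $w(C)$ *top* clusters, or all clusters if there are fewer. Any other cluster satisfies
$$\frac{w(C)}2\le\frac{1-p}{2(J+1)}=\frac{1-p}{4k+2}+O(k^{-1.05}).$$
By Lemmas 2.1, 4.5 and 4.6, it suffices to find $y$, $\alpha$ and $r$, in the ranges allowed there, such that:

- $L(y)\le L_0$ and $\sum|r_C|=O(k^{-0.89})$;
- every $\alpha_C$ is $\pm1$, except possibly for one cluster that is not top;
- $R(y)+\sum\alpha_C(m_C+r_C)$ is negligible.

We call the last quantity the *imbalance*.

*Case 1: $\sum_C(t_C^+-t_C^-)\le6\delta$.* The bound on $\sum|r_C|$ holds automatically. Let $[R_-,R_+]$ be the range of $R$ on $\{y:L(y)\le L_0\}$. Since $L(b)\le L_0-k^{-1.01}$, Lagrange duality gives $\mu_\pm\in[0,2k^{1.01}]$ such that
$$\pm(R_\pm-R)+\mu_\pm(L-L_0)\ge0\quad\text{on }[-1,1]^U.\tag{4.5}$$
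By (S3), these two functions are local. Put $m_C'=m_C+(t_C^++t_C^-)/2$ and
$$Z=\frac{R_++R_-}2+\sum_{C\text{ top}}m'_Cx_{z(C)},$$
$$M_0=\frac{R_+-R_-}2+\sum_C\frac{t_C^+-t_C^-}2+\sum_{C\text{ not top}}|m'_C| .$$
By (4.3)–(4.5), both functions
$$M_0+\Delta+\mu_\pm(L-L_0)\mp(\bar x-Z)$$
are local.

Let $h=L/L_0+k^{1.05}\Delta$. The maxima of its terms add up to $O(k^{1.25})$, so $h$ and $H-h$ are local. By Lemma 4.4(d),
$$\tilde E'h\le1-k^{-0.01}+\tilde O(k^{-0.04})\le1-k^{-0.02}.$$
The functions $L_0h-L$ and $k^{-1.05}h-\Delta$ are local. Hence Lemma 4.3 applies with $M=M_0+k^{-1.05}$ and $\lambda_\pm=\mu_\pm L_0+k^{-1.05}$. It gives top signs $\alpha_C$ at which $Z$ takes a value $Z_0$ with $|Z_0|\le M_0+2k^{-1.05}$.

Fix these signs. Let the other $\alpha_C$ range over the edges of their cube, let $r$ range over its box, and let $y$ range over $\{L\le L_0\}$. This parameter set is connected, and the imbalance attains both $Z_0-M_0$ and $Z_0+M_0$ on it. So the imbalance is somewhere at most $2k^{-1.05}$ in absolute value.

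*Case 2: $\sum_C(t_C^+-t_C^-)>6\delta$.* Take $y=b$. Draw $\alpha_C$ from the distribution of $x_{z(C)}$ under $\tilde E'$. Let $r_C$ be the point of $[t_C^-,t_C^+]$ nearest to $\tilde E'[t_C\mid x_{z(C)}=\alpha_C]$. By (4.3), (4.4) and $\tilde E'\bar x=0$, the expected imbalance $I_0$ satisfies $|I_0|\le\tilde E'\Delta$, which is negligible. Each interval contains zero, so Lemma 4.4(f) gives $E\sum|r_C|=O(k^{-0.89})$.

Apply Lemma 4.1 to the clusters, with sizes $\alpha_C(m_C+r_C)$ and prices $|r_C|$. If no cluster stays random, we are done. Otherwise one cluster $C_*$ does, and $|C_*|<\delta n$ by Lemma 4.4. The numbers $m_{C_*}+t_{C_*}^\pm$ are normalized sums of sign patterns on $C_*$, so they lie in $[-\delta,\delta]$. The two options of $C_*$ therefore give imbalances on opposite sides of $I_0$, each within $2\delta$ of it.

The intervals of the other clusters have total length above $4\delta$. By changing their $r_C$, we can thus move the imbalance by any amount up to $2\delta$ in at least one direction. Choose the option of $C_*$ that needs a correction in this direction, and move the imbalance to $I_0$. These choices add only $O(\delta)$ to $\sum|r_C|$. ∎

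## 5. Performance Ratios of the Relaxations

**Lemma 5.1.** *For every $k\ge1$ we have $G_k(0)\ge1/(4k+2)$. If the Unique Games Conjecture holds and* P $\ne$ NP, *then $G_k(\varepsilon)\ge F_k(\varepsilon)$ for $0<\varepsilon<1/2$.*

*Proof.* Grigoriev [11] and Laurent [18] proved that (2.1) has a solution of level $k$ on $2k+1$ variables. Take $2k+1$ disjoint stars, each with an odd number $q$ of leaves, and give all edges equal weight. Assign these variables to the centers and their negatives to the leaves. This is a solution of value one.

In any sign assignment, the sum over the centers is odd. If $u$ edges are uncut, the sum over all vertices therefore has absolute value at least $q-1-2u$. So a bisection has $u\ge(q-1)/2$. Letting $q\to\infty$ proves the first claim.

For the second, let $0<t<1/2$ and $\eta>0$. We use the theorem of [16, 19] that, under the conjecture, it is NP-hard to distinguish graphs with a cut of cost at most $t+\eta$ from graphs whose cuts all cost at least $\pi^{-1}\arccos(1-2t)-\eta$. Note that $\arccos(1-2t)\ge2\sqrt t$.

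Level $k$ for Max-Cut is (2.1) without the last constraint, and it can be solved to any fixed accuracy in polynomial time. Apply the hardness theorem with slightly smaller $t$ and sufficiently small error. If P $\ne$ NP, we obtain a graph $G_0$ whose level-$k$ Max-Cut value is at least $1-t$, while all its cuts cost at least $\frac2\pi\sqrt t-\eta$.

Let $p$ attain the maximum in (1.1), and take $t=\varepsilon/p=\max\{\varepsilon,\pi^2/(4k+2)^2\}<1/2$. Form the disjoint union of the stars, with total weight $1-p$, and two copies of $G_0$, each of weight $p/2$. Use opposite variables on the two copies, and take the product with the solution for the stars. This is a solution of level $k$ with value at least $1-\varepsilon$.

Every bisection leaves at least $(q-1)/2-|V(G_0)|$ star edges uncut, and costs at least $p(\frac2\pi\sqrt t-\eta)$ on the copies of $G_0$. Let $q\to\infty$ and then $\eta\to0$. ∎

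We can now state the final result.

**Theorem 5.2.** *For all $k\ge1$ and $0<\varepsilon<1/2$,*
$$\frac1{4k+2}\le G_k(\varepsilon)\le\big(1+O(\varepsilon^{1/500})\big)F_k(\varepsilon),$$
*with an absolute implied constant. If the Unique Games Conjecture holds and* P $\ne$ NP, *then also $G_k(\varepsilon)\ge F_k(\varepsilon)$.*

*Proof.* The lower bounds are Lemma 5.1. For the upper bound, note that $F_k(\varepsilon)\ge\max\{\frac1{4k+2},\frac2\pi\sqrt\varepsilon\}$. In particular, we may assume that $\varepsilon$ is small.

If $k\le\varepsilon^{-1/5}$, Theorem 3.4 has relative error $O(\varepsilon^{1/20}\log(1/\varepsilon))$. If $\varepsilon^{-1/5}<k\le\varepsilon^{-1/2}$, Theorem 4.7 has relative error $O(k^{-0.01})=O(\varepsilon^{1/500})$. For larger $k$, pass to the level $k'=\lfloor\varepsilon^{-1/2}\rfloor$. Then $A_{k'}\ge A_k$ and $F_{k'}(\varepsilon)=F_k(\varepsilon)$. ∎

Theorem 3.4 and the stars of Lemma 5.1 give Table 1 without any assumption. For the triangle relaxation we use five stars, whose level-two solution satisfies (2.2).

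Table 1: The limit, as $\varepsilon\to0$, of the worst ratio $B/A$ over graphs with relaxation value $A\ge1-\varepsilon$.

| Relaxation | Exact limit |
|---|---|
| Frieze–Jerrum (level 1) | $5/6$ |
| Triangle relaxation | $9/10$ |
| Level 2 | $9/10$ |
| Level 3 | $13/14$ |
| Level $k$ | $(4k+1)/(4k+2)$ |

Thus the ratio for which [22] gives the bound 0.7456 is exactly $9/10$. The table also shows that no rounding can guarantee more than $5/6$ of the Frieze–Jerrum value on all graphs. We have not determined the worst ratio over all values of $A$. For the Frieze–Jerrum relaxation, we conjecture that it is $5/6$.
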